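# Sharp Hardness Thresholds for Training $p$-adic Dynamic Neural Networks of Arbitrary Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** T. Mihara proved that training the $2$-adic dynamic neural network of precision $1$ is NP-hard. That hardness comes from noise, since data which one neuron fits exactly can be fitted by Gaussian elimination. We ask what happens to such data at higher precision and at other primes. Put $q=4$ if $p=2$, and $q=p$ otherwise. For every modulus $p^E\neq 2$, the least error rate which $k$ neurons can be guaranteed to reach in polynomial time is exactly $1/(q^k+1)$, unless $\mathrm P=\mathrm{NP}$. For the original $2$-adic network, the threshold is $1/5$ at every precision $E\ge2$. Moreover, unless $\mathrm{NP}\subset\mathrm{BPP}$, the width which a small network needs in order to fit all $N$ samples in polynomial time is asymptotically $\log_q N$.

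**Contents.** 1. Introduction. 2. Convention. 3. $p$-adic Dynamic Neural Network. 4. Forcing Method. 5. Moment Method. 6. NP-hardness.

## 1 Introduction

Fix a prime $p$. The $2$-adic dynamic neural network goes back to S. Albeverio, A. Khrennikov, and B. Tirozzi in [AKT99] and [KT00]. A neuron of precision $E$ receives a vector of bits and reports whether a weighted sum of them is congruent to a bias modulo $2^E$. The definition makes equal sense modulo $p^E$.

G. D. Baker introduced a forcing method for $2$-adic linear regression. T. Mihara extended it in [Mih26], and deduced the NP-hardness of the $2$-adic dynamic neural network of precision $1$. For that network, J. Håstad's theorem on linear equations [Hås01] shows that even approximate optimisation is hard. Both results need data which no neuron fits. On *realisable* data, i.e. data which some neuron fits exactly, training at precision $1$ is linear algebra over $\mathbb F_2$.

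It is therefore natural to ask what further digits of precision cost. How well can realisable data be fitted in polynomial time, and how much do additional neurons help? Set $q=4$ if $p=2$ and $q=p$ otherwise, and suppose $p^E\ne2$. For realisable data with $N$ samples, we prove the following.

- A deterministic polynomial-time algorithm finds a disjunction of $k$ neurons with at most $N/(q^k+1)$ errors (Theorem 3.3).
- Improving this bound by $N^{1-c}$ is NP-hard for some constant $c>0$, whatever function is applied to the $k$ weighted sums modulo $p^E$ (Theorem 6.1 and Corollary 6.3).
- The algorithm fits every sample with $\lceil\log_qN\rceil$ neurons. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no efficient algorithm does so with $(1-\delta)\log_qN$ neurons followed by a circuit of size $N^{\delta/2}$ (Theorem 6.4).

For one $2$-adic neuron, the attainable error rate thus jumps from $0$ to $1/5$ at the second digit, and later digits do not change it.

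On the algorithmic side, D. Helmbold, R. Sloan, and M. K. Warmuth [HSW92] and Z. Chen and S. Homer [CH93] learned such functions with hypotheses whose number of congruences grows with the dimension. On the hardness side, exact solvability of linear disequations contains graph colouring. A. Bhangale and Y. Zhang [BZ26] obtained optimal inapproximability results, with a constant error term, for satisfiable systems requiring sums of variables to lie in a fixed subset of a group. We claim no novelty for the constant $1-1/q$ of a pure system of disequations. Our results treat labelled binary data and arbitrary functions of several neurons. They have a polynomially small error term, and they remain sharp up to nearly the width at which the error vanishes.

Several ideas are borrowed. The Fourier analysis in §4 is in the spirit of the passage from many-party protocols to linear sketches by K. Hosseini, S. Lovett, and G. Yaroslavtsev [HLY19]. In §5 we constrain tables through Reed–Solomon moments and decode sparse tables into algebraic functions. This idea is due to OpenAI's work on the closest vector problem [Ope26]; see also I. M. Hair and A. Sahai [HS26-1]. We need a variant in which almost every non-zero table is dense, and we prove it in full. Our arithmetisation resembles that of [HS26-2] §2. For linearisation by moment matrices, see [GRT26] and its references.

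The main theorem on codes in the preprint [HS26-2] is used only for the case $p=3$ of Theorem 6.4. Apart from textbook facts, the other external inputs are the NP-hardness of $3$-colourability [GJS76] and pseudorandom generators for polynomials [Vio09].

The paper is arranged as follows. Notation is fixed in §2. In §3, we define the networks and give the algorithm. In §4, we develop a forcing method which controls all networks rather than only optimal ones. In §5, we construct the instances to which it is applied. In §6, we derive the lower bounds.

## 2 Convention

The prime $p$ and the precision $E\ge1$ are fixed, and we assume $p^E\ne2$. We set $R:=\mathbb Z/p^E\mathbb Z$ and
$$q:=\begin{cases}4&(p=2),\\ p&(p\neq2).\end{cases}$$
Thus $q$ divides $p^E$, and it is the least order greater than $2$ of a subgroup of $R$. Implicit constants and degrees of polynomial bounds may depend on $p$ and $E$.

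The symbol $|\cdot|$ means the complex absolute value, $\#$ means cardinality, and $\mathrm{wt}$ means the number of non-zero entries of a vector. We write $e_q(a):=\exp(2\pi\sqrt{-1}\,a/q)$, and similarly $e_p$.

For a finite abelian group $G$, we write $\widehat G$ for its character group. For subgroups $H\subset G$ and $\Theta\subset\widehat G$, we write $H^\perp\subset\widehat G$ and $\Theta^\perp\subset G$ for their annihilators.

## 3 $p$-adic Dynamic Neural Network

The *neuron* with parameters $(w,b)\in R^n\times R$ is the map $\{0,1\}^n\to\{0,1\}$ sending $x$ to $0$ if $w\cdot x=b$, and to $1$ otherwise. Parameters in $\mathbb Z_p$ give the same maps, since only their residues modulo $p^E$ matter.

*Data* are a sequence of $N$ samples $(x_i,y_i)\in\{0,1\}^n\times\{0,1\}$, with repetitions allowed. An *error* of a map $h$ is an index $i$ with $h(x_i)\ne y_i$. The data are *realisable* if some neuron has no error. For $p=2$, the number of errors of a neuron is the loss $\ell^{\mathrm{DNN}}_{E,X,Y}$ of [Mih26] §3 with one output.

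For $k\geq1$, a *classifier of width $k$* is a map $h(x)=g(Ax)$, where $A\in R^{k\times n}$ and $g\colon R^k\to\{0,1\}$ is arbitrary. We call $g$ the *read-out*.

**Example 3.1** (disjunction). The maximum of $k$ neurons is a classifier of width $k$.

**Example 3.2** (multi-layer network). A feed-forward network of any depth, in which only $k$ neurons are connected to the input, is a classifier of width $k$.

Let $N_0$ and $N_1$ be the numbers of samples with labels $0$ and $1$. The quantity governing all our results is
$$\beta_k:=\min\{N_0,\ q^{-k}N_1\}.$$
We have $(q^k+1)\beta_k\le N_0+N_1=N$, with equality when $N_0=N/(q^k+1)$.

**Theorem 3.3.** *Given realisable data and $k\ge1$, a deterministic algorithm finds a disjunction of $k$ neurons with at most $\beta_k$ errors, in time polynomial in $n$, $N$, and $k$. In particular, it has no error if $k\ge\log_qN$.*

*Proof.* The neuron $(0,1)$ has exactly $N_0$ errors, so it suffices to reach $q^{-k}N_1$.

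Set $\phi_i(w,b):=w\cdot x_i-b$. Let $C\subset R^{n+1}$ be defined by the equations $\phi_i=0$ for the samples of label $0$. As long as $\phi_i(C)$ is a subgroup of order $2$ for some sample of label $1$, add the equation stating that $\phi_i$ equals the non-zero element of this subgroup. Each sample is used at most once, and $C$ remains a coset containing every neuron without error.

At the end, for each sample of label $1$, the coset $\phi_i(C)$ differs from $\{0\}$. If it contains $0$, then it is a subgroup of order greater than $2$, and hence of order at least $q$. A uniformly random element of $C$ therefore has no error of label $0$, and at most $N_1/q$ errors of label $1$ in expectation.

Solutions of linear systems over $R$ can be counted in polynomial time. We may thus fix the coordinates one at a time without increasing the conditional expectation, and obtain one neuron with these properties. Discard the samples on which it outputs $1$, and repeat. After $k$ rounds, the disjunction has at most $q^{-k}N_1$ errors. ∎

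## 4 Forcing Method

Baker's forcing restricts optimal parameters by repeating certain samples many times. Those samples then make up almost all of the data, so the method gives no constant gap in the error rate. We instead split a group element into many random summands. This forces every classifier to depend on the element essentially through a homomorphism.

**Definition 4.1.** A *test* is a triple $(G,H,Y)$ of a group $G=(\mathbb Z/q\mathbb Z)^m$, a subgroup $H$, and a random element $Y$ of $G$.

1. It is *satisfiable* if there is a homomorphism $\lambda\colon G\to\mathbb Z/q\mathbb Z$ with $\lambda(H)=0$ and $\Pr[\lambda(Y)\ne0]=1$.
2. It is *$\epsilon$-sound* if $\operatorname{Re}\mathbb E\,\theta(Y)\ge-\epsilon$ for every $\theta\in H^\perp$.

For algorithmic purposes, $H$ is given by generators, and $Y$ by a list of polynomial maps $\pi\colon(\mathbb Z/q\mathbb Z)^s\to G$ of degree less than $q$. We take $Y=\pi(l)$ for a uniform member $\pi$ of the list and an independent uniform $l$.

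Let $(G,H,Y)$ be a test and $t\ge1$ an integer. Set
$$\tau:=2+p^Et,\qquad \ell:=Etp^E,\qquad J:=\ell^2\tau+1 .$$
We encode an element of $G$ by $(q-1)m$ bits, writing a coordinate $a\in\{0,\dots,q-1\}$ as $a$ ones followed by zeros. For $y\in G$, choose $(v_1,\dots,v_J)\in G^J$ uniformly subject to
$$v_1+\dots+v_J\in y+H,$$
and let $x(y)$ be the concatenation of the encodings of the $v_j$. We call the pair of random vectors $x(0)$ and $x(Y)$ the *$t$-forcing* of the test.

**Theorem 4.2.**

1. *If the test is satisfiable, then some neuron always outputs $0$ on $x(0)$ and $1$ on $x(Y)$.*
2. *If the test is $2^{-t}$-sound, then for every $k$ and every classifier $h$ of width $k$,*
$$\Pr[h(x(Y))=0]\ \ge\ q^{-k}\Pr[h(x(0))=0]-2^{1-t}.$$

The second assertion rests on the following lemma.

**Lemma 4.3.** *Let $h$ be a classifier of width $k\le t$. There is a subgroup $\Theta\subset H^\perp$ with $\#\Theta\le q^k$ such that every $y\in\Theta^\perp$ satisfies*
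$$\bigl|\Pr[h(x(y))=0]-\Pr[h(x(0))=0]\bigr|\le2^{-t}.$$

*Proof.* Write $h(x)=g(Ax)$ and $\Gamma:=R^k$. There are maps $f_j\colon G\to\Gamma$, not necessarily additive, such that $Ax(y)=\sum_jf_j(v_j)$. For $(\psi,\theta)\in\widehat\Gamma\times H^\perp$, set
$$c_j(\psi,\theta):=\mathbb E_{v\in G}\,\psi(f_j(v))\overline{\theta(v)},\qquad \|(\psi,\theta)\|^2:=\sum_{j=1}^J\bigl(1-|c_j(\psi,\theta)|\bigr).$$
The density of $(v_j)_j$ with respect to the uniform measure on $G^J$ is $\sum_{\theta\in H^\perp}\theta(y-\sum_jv_j)$. Hence
$$\mathbb E\,\psi(Ax(y))=\sum_{\theta\in H^\perp}\theta(y)\prod_{j=1}^Jc_j(\psi,\theta).\tag{4.1}$$

A function $\phi$ of modulus $1$ satisfies $1-|\mathbb E\phi|=\frac12\min_{|z|=1}\mathbb E|\phi-z|^2$. For numbers of modulus $1$, we have $|\phi\phi'-zz'|\le|\phi-z|+|\phi'-z'|$. By Minkowski's inequality, $\|\cdot\|$ is therefore subadditive on the group $\widehat\Gamma\times H^\perp$. It is invariant under inversion, and $\|(1,\theta)\|^2=J$ for $\theta\ne1$.

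Call a pair *significant* if $\|(\psi,\theta)\|^2\le\tau$. Since $\ell^2\tau<J$, we obtain:

$(*)$ If a product of at most $\ell$ significant pairs and their inverses has the form $(1,\theta)$, then $\theta=1$.

A strictly increasing chain of subgroups of $\widehat\Gamma$ has at most $Ek$ steps. We can therefore choose at most $Ek$ significant pairs whose first components generate the same group as the first components of all significant pairs. Let $\Lambda$ be the group generated by the chosen pairs. Every element of $\Lambda$ is a product of at most $Ek(p^E-1)\le\ell-1$ of them.

By $(*)$, the projection $\Lambda\to\widehat\Gamma$ is injective. Any significant pair has the same first component as an element of $\Lambda$, and so belongs to $\Lambda$, again by $(*)$. Being isomorphic to a subgroup of $R^k$, the group $\Lambda$ is generated by $k$ elements. Its image $\Theta$ in $H^\perp$ has exponent dividing $q$, and hence $\#\Theta\le q^k$.

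If $(\psi,\theta)$ is not significant, then
$$\prod_{j\ge3}|c_j|\le\exp\Bigl(-\sum_{j\ge3}(1-|c_j|)\Bigr)\le\exp(2-\tau).$$
For fixed $\psi$, we have $\sum_\theta|c_1c_2|\le1$ by the Cauchy–Schwarz inequality and Parseval's identity. The non-significant terms of (4.1) thus contribute at most $\exp(2-\tau)$ in absolute value. For $y\in\Theta^\perp$, the significant terms are the same as for $y=0$.

By Fourier inversion, the point probabilities of $Ax(y)$ and $Ax(0)$ differ by at most $2\exp(2-\tau)$. Their total variation distance is therefore at most $p^{Ek}\exp(2-\tau)\le2^{-t}$. ∎

*Proof of Theorem 4.2.* (1) Write $\lambda(v)=\sum_i\lambda_iv^{(i)}$ in coordinates. Give the weight $(p^E/q)\lambda_i$ to every bit encoding an $i$-th coordinate, and take the bias $0$. The weighted sum of $x(y)$ is $(p^E/q)\lambda(y)$, which vanishes in $R$ exactly when $\lambda(y)=0$.

(2) The assertion is trivial for $k>t$. For $k\le t$, take $\Theta$ from Lemma 4.3. Soundness gives
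$$\Pr[Y\in\Theta^\perp]=\frac1{\#\Theta}\sum_{\theta\in\Theta}\operatorname{Re}\mathbb E\,\theta(Y)\ge q^{-k}-2^{-t}.$$
The assertion follows, because $\Pr[h(x(Y))=0]\ge\Pr[Y\in\Theta^\perp]\,\Pr[h(x(0))=0]-2^{-t}$. ∎

## 5 Moment Method

In this section, a graph has the vertex set $\{1,\dots,\nu\}$ with $\nu\ge2$.

**Theorem 5.1.** *Given a graph and an integer $t\ge1$, a deterministic algorithm constructs a test which is satisfiable if the graph is $3$-colourable, and $2^{-t}$-sound otherwise. Its running time is polynomial in $\nu$ and $t$ if $p\ne3$, and polynomial in $\nu$ and $2^t$ if $p=3$.*

We first translate colourability into the existence of sparse tables satisfying linear equations.

**Lemma 5.2.** *Given a graph and positive integers $K$ and $\epsilon^{-1}$, one can construct, in time polynomial in $\nu$, $K$, and $\epsilon^{-1}$, a non-empty finite family of finite sets $(\Sigma_u)_{u\in U}$ and a linear subspace $\mathcal C\subset\prod_{u\in U}\mathbb F_p^{\Sigma_u}$ with the following properties.*

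1. *If the graph is $3$-colourable, there is an $a\in\mathcal C$ such that every $a_u$ is a standard basis vector.*
2. *Otherwise, for every $a\in\mathcal C$, at most $\epsilon\,\#U$ indices $u$ satisfy $1\le\mathrm{wt}(a_u)\le K$.*

*Proof.* Set $d:=4\nu$ and $D:=2dK^2$. Let $Q$ be the least power of $p$ exceeding $KD$. Let $F$ be the smallest field of characteristic $p$ with $\#F\ge6QD/\epsilon$. The *height* of a polynomial in $F[X_1,X_2]$ will mean the larger of its two partial degrees.

*Construction.* Choose distinct $\xi_0,\dots,\xi_\nu\in F$, and set
$$Z(X):=\prod_{i=0}^\nu(X-\xi_i),\qquad P(T):=\prod_{i=0}^2(T-\xi_i).$$
For $0\le i,j\le\nu$, define
$$\Phi_{ij}(T_1,T_2):=\begin{cases}T_1-T_2&(i=j\ge1),\\ P(T_1)&(i\ge1,\ j=0),\\ (P(T_1)-P(T_2))/(T_1-T_2)&(\{i,j\}\text{ is an edge}),\\ 0&(\text{otherwise}).\end{cases}$$
Consider the system
$$\Phi_{ij}(x_i,y_j)=0\qquad(0\le i,j\le\nu).\tag{5.1}$$
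The roots of $P$ are simple, so the third polynomial vanishes at a pair of roots exactly when they are distinct. Over any extension field of $F$, the system (5.1) is therefore solvable if and only if the graph is $3$-colourable.

By interpolation, take $\Phi(X_1,X_2,T_1,T_2)$ with $\Phi(\xi_i,\xi_j,T_1,T_2)=\Phi_{ij}$, of degree at most $\nu$ in each of $X_1,X_2$ and of total degree at most $3$ in $T_1,T_2$. Set
$$\Psi:=\Phi(X_1,X_2,T_1,T_2)-Z(X_1)T_3-Z(X_2)T_4,$$
$$U:=F^2,\qquad\Sigma_u:=\{\sigma\in F^4\mid\Psi(u,\sigma)=0\}.$$
We declare $a\in\mathcal C$ if, for every monomial $g=T_1^{n_1}T_2^{n_2}T_3^{n_3}T_4^{n_4}$ of degree at most $Q+2K$, there is a $\mu_g\in F[X_1,X_2]$ such that
$$\sum_{\sigma\in\Sigma_u}a_{u,\sigma}\,g(\sigma)=\mu_g(u)\qquad(u\in U),$$
$$\deg_{X_1}\mu_g\le d(n_1+n_3+n_4),\qquad\deg_{X_2}\mu_g\le d(n_2+n_3+n_4).\tag{5.2}$$
These conditions form an $\mathbb F_p$-linear system of polynomial size.

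*Property (1).* Take a solution of (5.1) in $F$ with $x_i=y_i$ for all $i$. Let $f\in F[X]$ have degree at most $\nu$ and satisfy $f(\xi_i)=x_i$. The polynomial $\Phi(X_1,X_2,f(X_1),f(X_2))$ has height at most $d$ and vanishes at every $(\xi_i,\xi_j)$. Division by $Z(X_1)$ and then by $Z(X_2)$ writes it as $Z(X_1)f_3+Z(X_2)f_4$, where $f_3$ and $f_4$ have height at most $d$. Let $a_u$ be the basis vector at $(f(u_1),f(u_2),f_3(u),f_4(u))\in\Sigma_u$. Then $\mu_g:=g(f(X_1),f(X_2),f_3,f_4)$ satisfies (5.2).

*Property (2).* Let $a\in\mathcal C$. Suppose that $U_0:=\{u\mid1\le\mathrm{wt}(a_u)\le K\}$ has more than $\epsilon\,\#U$ elements. We solve (5.1) over an algebraic closure of $F$ in three steps.

*Step 1: commuting matrices.* Let $r\le K$ be the largest value of $\mathrm{wt}(a_u)$ on $U_0$, attained at $u_0$. Polynomials of degree less than $r$ interpolate every function on $r$ points. Hence there are monomials $b_1,\dots,b_r$ in $T_1,\dots,T_4$, of degree less than $r$, which form a basis of the functions on the support of $a_{u_0}$.

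For a monomial $g$ of degree at most $Q$, set $S(g):=(\mu_{gb_ib_j})_{i,j}$. Let $V_u:=(b_j(\sigma))_{\sigma,j}$, where $\sigma$ runs through the support of $a_u$. Then
$$S(g)(u)=V_u^{\mathsf T}\operatorname{diag}\bigl(a_{u,\sigma}g(\sigma)\bigr)V_u.\tag{5.3}$$
In particular, $\Delta:=\det S(1)$ does not vanish at $u_0$. For $1\le s\le4$, define
$$M_s:=S(1)^{-1}S(T_s),\qquad B_s:=\Delta\,S(1)^{-1}S(T_s^Q).$$
By (5.2) and the adjugate formula, we have the following bounds.

- $\Delta$ and the entries of $\Delta M_s$ are polynomials of height at most $D$.
- The entries of $B_s$ are polynomials of height at most $D+dQ$.
- The entries of $B_1$ have $X_2$-degree at most $D$, and those of $B_2$ have $X_1$-degree at most $D$.

We claim that
$$M_sM_{s'}=M_{s'}M_s,\qquad\Psi(X_1,X_2,M_1,\dots,M_4)=0,\qquad\Delta M_s^Q=B_s.\tag{5.4}$$
Let $u\in U_0$ with $\Delta(u)\ne0$. The matrix $V_u$ has at most $r$ rows and has rank $r$ by (5.3), so it is invertible. The value of $S(1)^{-1}S(g)$ at $u$ is therefore $V_u^{-1}\operatorname{diag}(g(\sigma))V_u$. Thus (5.4) holds at $u$.

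After multiplication by $\Delta^{Q+1}$, the entries of the differences in (5.4) are polynomials of height at most $3QD$ which are divisible by $\Delta$. They consequently vanish on all of $U_0$. A non-zero polynomial of total degree at most $6QD\le\epsilon\,\#F$ has at most $\epsilon\,\#U$ zeros in $F^2$. This proves (5.4).

*Step 2: integrality.* Let $c$ be the coefficient of degree $r-i$ in the characteristic polynomial of $M_s$. Since $Q$ is a power of $p$, the corresponding coefficient for $M_s^Q$ is $c^Q$. The one for $B_s$ is therefore $\Delta^ic^Q$, and this is a polynomial. Hence the $Q$-th power of the reduced denominator of $c$ divides $\Delta^i$. The height of $\Delta^i$ is at most $KD<Q$, so $c\in F[X_1,X_2]$.

For $s=1$, the $X_2$-degree of $\Delta^ic^Q$ is at most $KD<Q$, and hence $c\in F[X_1]$. In the same way, $c\in F[X_2]$ for $s=2$.

*Step 3: specialisation.* Let $\Omega$ be an algebraic closure of $F(X_1,X_2)$, and $\overline F$ the algebraic closure of $F$ in $\Omega$. The commuting matrices $M_s$ have a common eigenvector over $\Omega$, with eigenvalues $\gamma_s$. By (5.4),
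$$\Phi(X_1,X_2,\gamma_1,\gamma_2)=Z(X_1)\gamma_3+Z(X_2)\gamma_4.\tag{5.5}$$
By Step 2, every $\gamma_s$ is integral over $F[X_1,X_2]$. Moreover, for $s=1,2$, the ring $A_s:=\overline F[X_s,\gamma_s]$ is integral over $\overline F[X_s]$.

The ring $A:=A_1\otimes_{\overline F}A_2$ is a domain because $\overline F$ is algebraically closed. It is integral over $\overline F[X_1,X_2]$, so each of its non-zero ideals meets this subring non-trivially. The natural map $A\to\Omega$ is therefore injective.

By the lying-over theorem, choose $\overline F$-algebra homomorphisms $\varphi_i\colon A_1\to\overline F$ with $X_1\mapsto\xi_i$, and $\varphi'_j\colon A_2\to\overline F$ with $X_2\mapsto\xi_j$. For every $(i,j)$, the homomorphism $\varphi_i\otimes\varphi_j'$ extends to the integral extension $A[\gamma_3,\gamma_4]$. Applying it to (5.5) gives
$$\Phi_{ij}(\varphi_i(\gamma_1),\varphi'_j(\gamma_2))=0 .$$
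This solves (5.1), and so the graph is $3$-colourable. ∎

*Proof of Theorem 5.1.* We apply Lemma 5.2, and introduce a variable $z_{u,\sigma}$ for each $u\in U$ and $\sigma\in\Sigma_u$. A *parity check* will mean a linear form over $\mathbb F_p$ in these variables which vanishes on $\mathcal C$. The symbols $l_{u,\sigma}$ denote independent uniform elements of $\mathbb Z/q\mathbb Z$.

*The case $p=3$.* Take $K=2t+2$ and $\epsilon=2^{-t-1}$. Let $G$ be the group of linear forms and $H$ the subgroup of parity checks. For a uniform $u\in U$, set
$$Y:=\sum_{\sigma\in\Sigma_u}(1+l_{u,\sigma}^2)z_{u,\sigma}.$$
If the graph is colourable, evaluation at the vector of Lemma 5.2 (1) shows satisfiability, because $1+l^2\neq0$ in $\mathbb F_3$.

Suppose that it is not colourable. A character $\theta\in H^\perp$ is $e_3$ composed with evaluation at some $a\in\mathcal C$. Given $u$, the expectation of $\theta(Y)$ has modulus $3^{-\mathrm{wt}(a_u)/2}$, and it equals $1$ if $a_u=0$. Hence $\operatorname{Re}\mathbb E\,\theta(Y)\ge-\epsilon-3^{-K/2}\ge-2^{-t}$.

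*The case $p\ne3$.* Set $\kappa:=2$ if $p=2$, and $\kappa:=p-1$ otherwise. Every $\kappa$-th power in $\mathbb Z/q\mathbb Z$ is $0$ or $1$. Let $\omega<1$ be the maximum of $|\mathbb E_l\,e_q(\phi(l))|$ over the non-constant maps $\phi\colon\mathbb Z/q\mathbb Z\to\mathbb Z/q\mathbb Z$. Take $\epsilon=1/2$, and $K=O(t)$ with $\omega^{2K}\le2^{-t}$.

Let $G$ be the group of polynomials over $\mathbb Z/q\mathbb Z$ of degree at most $\kappa$ in the $z_{u,\sigma}$. Let $H$ be generated by:

- (a) the products of $z_{u,\sigma}^2-z_{u,\sigma}$ and of $z_{u,\sigma}z_{u,\sigma'}$, for $\sigma\ne\sigma'$, with monomials of degree at most $\kappa-2$;
- (b) the polynomials $\sum_\sigma z_{u,\sigma}-1$ for $u\in U$;
- (c) the parity checks, lifted and multiplied by $q/p$.

Set $L:=\sum_{u,\sigma}l_{u,\sigma}z_{u,\sigma}$, let $L'$ be an independent copy, and define
$$Y:=2+L^\kappa-L'^\kappa.$$

If the graph is colourable, evaluate at the vector of Lemma 5.2 (1), regarded as a vector of zeros and ones in $\mathbb Z/q\mathbb Z$. This kills $H$ and sends $Y$ into $\{1,2,3\}$. Since $q\ge4$, the test is satisfiable.

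Suppose that the graph is not colourable. Write $\theta\in H^\perp$ as $e_q\circ\lambda$, where $\lambda\colon G\to\mathbb Z/q\mathbb Z$ is a homomorphism killing $H$. Then
$$\mathbb E\,\theta(Y)=e_q(2\lambda(1))\,\bigl|\mathbb E\,e_q(\lambda(L^\kappa))\bigr|^2 .$$
If $p$ divides $\lambda(1)$, then $2\lambda(1)=0$, and this number is non-negative.

Otherwise, set $a_{u,\sigma}:=\lambda(z_{u,\sigma})\bmod p$. We have $a\in\mathcal C$ by (c), and $a_u\ne0$ for every $u$ by (b). Lemma 5.2 (2) gives a $u$ with $\mathrm{wt}(a_u)>K$. Condition on $L_0:=L-\sum_\sigma l_{u,\sigma}z_{u,\sigma}$. The binomial theorem and (a) give
$$\lambda(L^\kappa)=\lambda(L_0^\kappa)+\sum_{\sigma\in\Sigma_u}\phi_\sigma(l_{u,\sigma}),\qquad\phi_\sigma(l):=\sum_{j=1}^\kappa\binom\kappa j\lambda(z_{u,\sigma}L_0^{\kappa-j})\,l^j .$$
If $a_{u,\sigma}\ne0$, then $\phi_\sigma$ is a non-constant map. Indeed, for odd $p$ it is a polynomial of degree exactly $p-1$, while for $p=2$ we have $\phi_\sigma(0)=0$ and $\phi_\sigma(1)$ is odd. By independence, $|\mathbb E\,e_q(\lambda(L^\kappa))|\le\omega^K$. Therefore $|\mathbb E\,\theta(Y)|\le2^{-t}$. ∎

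## 6 NP-hardness

We begin with an elementary estimate. Let $s_0$ and $s_1$ be the proportions of the samples of label $0$ and of label $1$ on which a classifier outputs $0$. If $s_1\ge q^{-k}s_0-\eta$ with $\eta\geq0$, then its number of errors satisfies
$$N_0(1-s_0)+N_1s_1\ \ge\ N_0(1-s_0)+q^{-k}N_1s_0-\eta N\ \ge\ \beta_k-\eta N.\tag{6.1}$$

**Theorem 6.1** (optimality of the number of errors). *There is a $c>0$, depending only on $p$ and $E$, with the following property. For every rational $\alpha\in(0,1)$, it is NP-hard under deterministic many-one reductions to distinguish the following two kinds of data with $N_0=\alpha N$.*

- *(Yes) The data are realisable.*
- *(No) For every $k$, every classifier of width $k$ has at least $\beta_k-N^{1-c}$ errors.*

To turn a forcing into a short list of samples, we use E. Viola's theorem [Vio09], applied to explicit small-bias sets [AGHP92]. We need it in this form. For a fixed degree $d$, given $s$ and $\eta>0$, one can list in time polynomial in $s/\eta$ a multiset $\mathcal S\subset\mathbb F_p^s$ such that
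$$\bigl|\mathbb E_{z\in\mathcal S}\,e_p(f(z))-\mathbb E_{z\in\mathbb F_p^s}\,e_p(f(z))\bigr|\le\eta\tag{6.2}$$
for every polynomial $f$ over $\mathbb F_p$ of degree at most $d$. We also recall a standard fact on carries.

**Lemma 6.2.** *Let $f_1,\dots,f_r\colon\mathbb F_p^s\to\{0,1\}$ be given by polynomials over $\mathbb F_p$ of degree at most $d$. Then the digit of $p^j$ in the base-$p$ expansion of the integer $\sum_if_i$ is given by a polynomial of degree at most $dp^j$.*

*Proof.* By Lucas's theorem, the digit is congruent to $\binom{\sum_if_i}{p^j}$ modulo $p$. This is the elementary symmetric polynomial of degree $p^j$ in the $f_i$. ∎

*Proof of Theorem 6.1.* We reduce from $3$-colourability, and may assume that $\nu$ is large. Take the test of Theorem 5.1 with $t:=\lceil\log_2\nu\rceil$, and form its $t$-forcing. Both have descriptions of size polynomial in $\nu$.

Fix a member $\pi$ of the list describing $Y$, and let $y$ be either $0$ or $\pi(l)$. To sample $x(y)$, choose $v_1,\dots,v_{J-1}$ uniformly, choose a uniform linear combination $v_0$ of the generators of $H$, and set $v_J:=y+v_0-\sum_{1\le j<J}v_j$. Each coordinate of each $v_j$ is then a polynomial of degree less than $q$ in independent uniform elements of $\mathbb Z/q\mathbb Z$. The base-$p$ digits of these elements form a uniform seed in some $\mathbb F_p^s$.

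Each term of such a polynomial depends on fewer than $2q$ digits of the seed. Its representative in $\{0,\dots,q-1\}$ is therefore a sum of $\{0,1\}$-valued polynomials of bounded degree. By Lemma 6.2, the digits of the coordinates of the $v_j$ have bounded degree. So do the bits of $x(y)$, since each depends on at most two of those digits.

For any $A\in R^{k\times n}$, each entry of $Ax(y)$ is the residue of a sum of these bits with repetitions. A second application of Lemma 6.2 bounds the degrees of the $Ek$ digits of $Ax(y)$ by a constant $d$ depending only on $p$ and $E$.

A $\{0,1\}$-valued function of $Ek$ digits is a linear combination of characters of $\mathbb F_p^{Ek}$, with coefficients of modulus at most $1$. Take $\mathcal S$ as in (6.2) with $\eta=2^{-t}p^{-Et}$. For any classifier $h$ of width $k\le t$, drawing the seed from $\mathcal S$ then changes $\Pr[h(x(y))=0]$ by at most $2^{-t}$.

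Running through all $\pi$ and all seeds in $\mathcal S$, we obtain a list of values of $x(0)$ and a list of values of $x(Y)$. They have a common length at most $\nu^C$, where $C$ depends only on $p$ and $E$. Write $\alpha=\alpha_0/\alpha_1$ with positive integers $\alpha_0,\alpha_1$. Our data consist of $\alpha_0$ copies of the first list with label $0$, and $\alpha_1-\alpha_0$ copies of the second with label $1$. In particular, $N\le\nu^{C+1}$.

If the graph is colourable, the data are realisable by Theorem 4.2 (1). Otherwise, Theorem 4.2 (2) gives
$$s_1\ge q^{-k}s_0-4\cdot2^{-t}$$
for every classifier of width $k\le t$, and this inequality is trivial for $k>t$. With $c:=1/(2C+2)$, we have $4\cdot2^{-t}\le\nu^{-1/2}\le N^{-c}$. The assertion follows from (6.1). ∎

**Corollary 6.3.** *Let $c$ be as in Theorem 6.1.*

1. *For every fixed $k$, it is NP-hard to find, for realisable data, a classifier of width $k$ with fewer than $N/(q^k+1)-N^{1-c}$ errors.*
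2. *For the $2$-adic dynamic neural network with one output and any fixed precision $E\ge2$, it is NP-hard to distinguish $\min\ell^{\mathrm{DNN}}_{E,X,Y}=0$ from $\min\ell^{\mathrm{DNN}}_{E,X,Y}\ge N/5-N^{1-c}$.*
3. *It is NP-hard to find, for realisable data, a classifier without error of width at most $c\log_qN-1$.*

*Proof.* For (1), take $\alpha=1/(q^k+1)$. For (2), take $k=1$ and $\alpha=1/5$. For (3), take $\alpha=1/2$, so that $\beta_k\ge(q/2)N^{1-c}>N^{1-c}$ in the stated range. ∎

Theorem 3.3 and Corollary 6.3 (3) show that the width needed for an exact fit has order $\log N$. We now determine the constant, which requires some restriction on the read-out. Indeed, if $k>(2/E)\log_pN$, then a random $A\in R^{k\times n}$ separates all distinct inputs with probability at least $1/2$, and an unrestricted read-out can simply store the labels.

For $\delta\in(0,1)$, we call a classifier *$\delta$-small* if its width is at most $(1-\delta)\log_qN$ and its read-out is computed by a Boolean circuit of size at most $N^{\delta/2}$. For large $N$, this covers the networks of Examples 3.1 and 3.2 which have such a width and $N^{o(1)}$ neurons in total.

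**Theorem 6.4** (optimality of the width). *Let $\alpha,\delta\in(0,1)$ be rational. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no bounded-error randomised polynomial-time algorithm distinguishes the following two kinds of data with $N_0=\alpha N$.*

- *(Yes) The data are realisable.*
- *(No) For every $k$, every $\delta$-small classifier of width $k$ has at least $(1-\delta)\beta_k$ errors.*

*In particular, under the same assumption, no such algorithm finds a $\delta$-small classifier without error for all sufficiently large realisable data.*

The proof needs $2^{-t}$-sound tests of size polynomial in $t$. Theorem 5.1 supplies them for $p\neq3$. For $p=3$, we use the following case of [HS26-2] Theorem 1.6. Given a linear code $\mathcal D\subset\mathbb F_3^s$ and a positive integer $w$, it is NP-hard to distinguish minimum distance at most $w$ from minimum distance greater than $s^{3/4}w$.

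**Lemma 6.5.** *Let $p=3$ and $t:=\lceil s^{1/3}\rceil$. From $(\mathcal D,w)$, one can sample in polynomial time a test of size polynomial in $s$ with the following properties. In the first case above, it is satisfiable with probability at least $1/(2s)$. In the second case, it is $2^{-t}$-sound with probability $1-o(1/s)$.*

*Proof.* Choose $i_0\in\{1,\dots,s\}$ uniformly. Put each ordered pair $(i,j)$ in a set $\Pi$ independently with probability $1/(2w^2)$. Let $G$ be the group of quadratic forms over $\mathbb F_3$ in $z_1,\dots,z_s$. Let $H$ be generated by the $z_iz_j$ with $(i,j)\in\Pi$, and by the products of variables with linear forms vanishing on $\mathcal D$. Set $Y:=z_{i_0}^2+L^2$ for a uniform linear form $L$.

Suppose that $a\in\mathcal D$ satisfies $1\le\mathrm{wt}(a)\le w$. With probability at least $1/(2s)$, we have $a_{i_0}\ne0$ and $a_ia_j=0$ for all $(i,j)\in\Pi$. Evaluation at $a$ then shows satisfiability.

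Suppose that the minimum distance exceeds $s^{3/4}w$. For $\theta=e_3\circ\lambda\in H^\perp$, the symmetric matrix $W:=(\lambda(z_iz_j))_{i,j}$ has its rows and columns in $\mathcal D$, and vanishes on $\Pi$. Diagonalising $W$ gives $|\mathbb E\,\theta(Y)|=3^{-\operatorname{rank}(W)/2}$. If $W=0$, then $\theta=1$.

A fixed non-zero matrix with rows and columns in $\mathcal D$ has more than $s^{3/2}w^2$ non-zero entries. It therefore vanishes on $\Pi$ with probability at most $\exp(-s^{3/2}/2)$. There are at most $3^{4ts}=\exp(O(s^{4/3}))$ matrices of rank at most $2t$. Hence, with probability $1-o(1/s)$, every non-zero $W$ arising from $H^\perp$ has rank greater than $2t$, and the test is $2^{-t}$-sound. ∎

*Proof of Theorem 6.4.* Consider a test of size polynomial in $t$, with $t$ large. The dimension $n$ of its $t$-forcing is at least $t$ and is polynomial in $t$. Let $N$ be $n^{\lceil2/\delta\rceil}$ times the denominator of $\alpha$. Draw independently $\alpha N$ samples $x(0)$ with label $0$, and $(1-\alpha)N$ samples $x(Y)$ with label $1$. If the test is satisfiable, the data are realisable by Theorem 4.2 (1).

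Suppose that the test is $2^{-t}$-sound, and fix a $\delta$-small classifier of width $k$. Its number of errors is a sum of independent indicator variables. By Theorem 4.2 (2) and the calculation (6.1), its expectation is at least $\beta_k-2^{1-t}N=\beta_k-o(1)$. Moreover,
$$\beta_k\ge\min\{\alpha,1-\alpha\}\,N^\delta .$$
By the Chernoff bound, the classifier has fewer than $(1-\delta)\beta_k$ errors with probability $\exp(-\Omega(N^\delta))$.

Since $n\le N^{\delta/2}$, counting matrices and circuits shows that there are only $\exp(O(N^{\delta/2}\log N))$ $\delta$-small classifiers. The data therefore satisfy (No) with probability $1-\exp(-\Omega(N^\delta))$.

For $p\ne3$, apply this to the test of Theorem 5.1 with $t=\nu$. An algorithm distinguishing (Yes) from (No) then decides $3$-colourability with bounded error.

For $p=3$, apply it to $10s$ independent tests from Lemma 6.5. Amplify the distinguishing algorithm so that its error probability is $o(1/s)$, and accept if it answers (Yes) on at least one of the resulting data sets. If the minimum distance is at most $w$, some data set is realisable with probability at least $1-\exp(-5)$. If it exceeds $s^{3/4}w$, all of them satisfy (No) with probability $1-o(1)$, because $N^\delta\ge t^2\ge s^{2/3}$.

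In either case, we obtain $\mathrm{NP}\subset\mathrm{BPP}$. The last assertion follows because the errors of a given $\delta$-small classifier can be counted in polynomial time. ∎

## References

[AGHP92] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, *Simple constructions of almost $k$-wise independent random variables*, Random Structures & Algorithms 3, 1992.

[AKT99] S. Albeverio, A. Khrennikov, and B. Tirozzi, *$p$-adic dynamical systems and neural networks*, Mathematical Models and Methods in Applied Sciences 9, 1999.

[BZ26] A. Bhangale and Y. Zhang, *Optimal inapproximability of generalized linear equations over a finite group*, ICALP 2026, arXiv:2605.10010.

[CH93] Z. Chen and S. Homer, *On learning counting functions with queries*, Technical Report BUCS-1994-002, Boston University, 1993.

[GJS76] M. R. Garey, D. S. Johnson, and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoretical Computer Science 1, 1976.

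[GRT26] V. Guruswami, X. Ren, and S. Tang, *Strong inapproximability for a promise rank problem*, arXiv:2605.11545, 2026.

[Hås01] J. Håstad, *Some optimal inapproximability results*, Journal of the ACM 48, 2001.

[HLY19] K. Hosseini, S. Lovett, and G. Yaroslavtsev, *Optimality of linear sketching under modular updates*, Computational Complexity Conference, 2019.

[HS26-1] I. M. Hair and A. Sahai, *Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$*, arXiv:2608.14529, 2026.

[HS26-2] I. M. Hair and A. Sahai, *Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more*, arXiv:2612.12869, 2026.

[HSW92] D. Helmbold, R. Sloan, and M. K. Warmuth, *Learning integer lattices*, SIAM Journal on Computing 21, 1992.

[KT00] A. Khrennikov and B. Tirozzi, *Learning of $p$-adic neural networks*, CMS Conference Proceedings 29, 2000.

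[Mih26] T. Mihara, *Generalisation of Baker's forcing method to arbitrary prime and NP-hardness of several $p$-adic optimisations*, arXiv:2607.06092, 2026.

[Ope26] OpenAI, *Ten advances in mathematics and theoretical computer science*, Chapter 7, August 2026.

[Vio09] E. Viola, *The sum of $d$ small-bias generators fools polynomials of degree $d$*, Computational Complexity 18, 2009.
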